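# Robust Shortest Paths and Spanning Trees under Correlated Uncertainty: Which Shapes Admit an Approximation Scheme?

Claude

*Autonomous unpublished manuscript*

**Abstract** Correlated costs are commonly modeled as the affine image of a convex set of a given shape. We determine for which families of shapes the min-max shortest path and spanning tree problems can be approximated arbitrarily well. Costs are non-negative, and the uncertainty set is accessed through an approximate oracle for the adversarial problem. Unless NP ⊆ BPP, a randomized polynomial-time approximation scheme exists if and only if the shapes have bounded Minkowski asymmetry and their affine images do not approximate cubes of all dimensions. For centrally symmetric shapes the approximation threshold is therefore either 1 or 2. We also determine the effect of the budget Γ in the correlated discrete budgeted-ellipsoidal sets of Kurtz. For non-negative costs and $n$ edges, every fixed ratio above 1 is achievable in randomized time $n^{O(1+\log(n/\Gamma))}$. Under randomized Gap-ETH, the order of this exponent is optimal for every fixed ratio below 2 and every non-decreasing, efficiently computable budget $\Gamma=o(n)$.

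**Keywords** Robust Optimization · Combinatorial Optimization · Budgeted-Ellipsoidal Uncertainty · Approximation · Rademacher Type

## 1 Introduction

Let $X\subseteq\{0,1\}^n$ be the set of incidence vectors of the $s$-$t$ paths, or of the spanning trees, of a graph with $n$ edges. Parallel edges are allowed. If the cost vector is only known to lie in a compact set $U$, the robust approach asks for

$$\min_{x\in X} f(x),\qquad f(x):=\max_{c\in U}c^\top x. \tag{1}$$

Throughout the paper we assume $U\subset\mathbb R^n_+$. Replacing $U$ by its convex hull does not change the problem.

The complexity of Problem (1) has been studied for one class of sets at a time. For a fixed number of scenarios there are fully polynomial approximation schemes [2]. For an unbounded number, constant factors are ruled out under standard assumptions [15,16], while logarithmic factors are known for trees [9] and polylogarithmic factors, in quasi-polynomial time, for paths [19,20]. Budgeted uncertainty can be handled exactly [7], and axis-parallel ellipsoids admit a fully polynomial scheme [23]. The last two results use that each perturbation parameter affects a single cost coefficient. For affine images of polyhedra and ellipsoids, the general reductions of [12] give deterministic or high-probability guarantees which grow with the dimension.

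Kurtz [18] introduced budgeted-ellipsoidal sets in order to combine correlations with a budget. In their discrete variant a scenario may use at most Γ axes of an ellipsoid. He proved that a fixed budget makes the axis-parallel case polynomial, whereas the correlated case is NP-hard for every fixed budget. Since Problem (1) is NP-hard already for a line segment, exact solvability can hardly distinguish between correlated models. This suggests two questions. Which shapes allow near-optimal solutions under arbitrary correlations? And does a budget help?

We answer the first question for every family of convex shapes, with $U$ given by an approximate adversarial oracle. Unless NP ⊆ BPP, there are exactly two obstructions to a randomized approximation scheme: unbounded asymmetry, and cubes among the affine images. We are not aware of an earlier classification of this kind. The answer to the second question is that a budget makes the correlated problem harder. The exponent of the running time grows like $\log(n/\Gamma)$, and under Gap-ETH this cannot be avoided. This result concerns explicitly given sets.

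The closest result in spirit is due to Bhattiprolu, Lee and Naor [8], who relate the approximability of quadratic maximization over convex bodies to Rademacher type. Our geometric arguments rest on theorems of Pisier [24] and Krivine [17]. The algorithm combines Maurey's sampling argument (see [5]), the standard guessing of expensive elements (see [13]) and swap rounding [9]. Hardness of $\ell_p$-objectives, similar to one step of Section 4, is known from load balancing [4]. The lower bound in Section 5 is a birthday-type reduction [1] and uses the clause sampling of Manurangsi [21].

Section 2 states the classification and proves its geometric ingredients. Section 3 contains the approximation scheme and Section 4 the hardness results. Budgeted-ellipsoidal uncertainty is treated in Section 5.

## 2 Shapes of Uncertainty Sets

A *shape* is a non-empty compact convex set $Z\subset\mathbb R^d$, where $d$ is arbitrary. Let $\mathcal Z$ be a family of shapes. Following the affine perturbation model of [6], a *$\mathcal Z$-set* is a set

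$$U=c_0+AZ\subset\mathbb R^n_+,\qquad Z\in\mathcal Z,\ c_0\in\mathbb R^n,\ A\in\mathbb R^{n\times d}.$$

The matrix $A$ models the correlations and may have entries of either sign.

An arbitrary family has no canonical encoding, so we access $U$ only through an *adversarial oracle*. Given rational $x\ge0$ and $\eta\in(0,1)$, it returns a rational vector $c\ge 0$ with

$$c^\top x\ge(1-\eta)f(x)\qquad\text{and}\qquad c^\top y\le f(y)\quad\forall\,y\ge0 .$$

Any nearly worst rational scenario is a valid answer. A call is charged $1/\eta$ steps, and answers have encoding length polynomial in the sizes of the instance and the query. An algorithm has to work with every valid oracle. Randomized algorithms have to succeed with probability at least $2/3$.

The *Minkowski asymmetry* $a(Z)$ is the smallest $a\ge1$ such that $z_0-\frac1a(Z-z_0)\subseteq Z$ for some $z_0\in Z$. It equals 1 for centrally symmetric shapes. We say that $\mathcal Z$ *projects onto cubes* if for all $k\in\mathbb N$ and $\eta\in(0,1)$ there are $Z\in\mathcal Z$ and an affine map $\varphi$ with

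$$(1-\eta)[-1,1]^k\subseteq\varphi(Z)\subseteq[-1,1]^k. \tag{2}$$

**Theorem 1** *Let $\mathcal Z$ be any family of shapes. Consider Problem (1) for $\mathcal Z$-sets given by an adversarial oracle.*

*(a) If $\mathcal Z$ has bounded asymmetry and does not project onto cubes, there is a randomized polynomial-time approximation scheme for the shortest path problem and for the minimum base problem in matroids, in particular for spanning trees.*

*(b) If $\mathcal Z$ projects onto cubes, no randomized polynomial-time algorithm achieves a constant ratio below 2, unless* NP ⊆ BPP.

*(c) If $\mathcal Z$ has unbounded asymmetry, there is $\rho>1$ such that no randomized polynomial-time algorithm achieves ratio $\rho$, unless* NP ⊆ BPP.

*Parts (b) and (c) hold for each of the shortest path, spanning tree, assignment and min $s$-$t$ cut problems.*

Matroids are given by independence oracles. The theorem is proved in Sections 3 and 4. We first translate its two conditions into inequalities.

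Let $\mathrm{Aff}(Z)$ be the space of affine functions on $Z$ with the norm $\|g\|=\max_{z\in Z}|g(z)|$. The cost of element $e$ is the non-negative function $g_e(z)=(c_0+Az)_e$. With $G(x):=\sum_e x_eg_e$ we have, for all $x,y\ge0$,

$$f(x)=\|G(x)\|\le f(y)+\|G(x-y)\|. \tag{3}$$

**Lemma 1** *(i) Non-negative functions $h_i\in \mathrm{Aff}(Z)$ satisfy $\sum_i\|h_i\|\le(1+a(Z))\,\|\sum_ih_i\|$.*

*(ii) If $a(Z)\ge j\ge2$, some convex combination of non-negative functions of norm 1 has norm at most $1/j$.*

*Proof* (i) Let $a=a(Z)$ with corresponding point $z_0$. Evaluating $h_i\ge0$ at $z_0-(z-z_0)/a$ gives $h_i(z)\le(1+a)h_i(z_0)$ for all $z\in Z$. Maximize over $z$ and sum over $i$.

(ii) Let $P$ be the compact set of non-negative functions of norm 1, and suppose that all functions in $\mathrm{conv}\,P$ have maximum above $1/j$. By the minimax theorem there is $z_0\in Z$ with $h(z_0)\ge1/j$ for all $h\in P$. Hence every affine $h$ which is non-negative on $Z$ satisfies

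$$h\Big(z_0-\frac{z-z_0}{j-1}\Big)=\frac{j\,h(z_0)-h(z)}{j-1}\ge0\qquad\forall\,z\in Z.$$

By the separation theorem these points lie in $Z$. Thus $a(Z)\le j-1$, a contradiction. □

For $r\in(1,2]$ and $T\ge1$ we say that $Z$ has *type $(r,T)$* if

$$\mathbb E\Big\|\sum_i\sigma_ih_i\Big\|\le T\Big(\sum_i\|h_i\|^r\Big)^{1/r}$$

for all finite sequences in $\mathrm{Aff}(Z)$, where the $\sigma_i$ are independent uniform signs. By the usual symmetrization, independent random functions $H_1,\dots,H_k$ of norm at most $\nu$ then satisfy

$$\mathbb E\Big\|\sum_i(H_i-\mathbb EH_i)\Big\|\le2\,\mathbb E\Big\|\sum_i\sigma_iH_i\Big\|\le2T\nu k^{1/r}. \tag{4}$$

We use the following theorem of Pisier [24]. For all $k$ and $\eta>0$ there are $r\in(1,2]$ and $T$ such that the type inequality holds in every normed space with this property: any $k$ vectors of norm at most 1 have a signed sum of norm at most $k-\eta$.

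**Lemma 2** *If $\mathcal Z$ does not project onto cubes, there are $r$ and $T$ such that every $Z\in\mathcal Z$ has type $(r,T)$.*

*Proof* Choose $k$ and $\eta$ for which (2) is impossible. By Pisier's theorem it suffices to exclude functions $h_1,\dots,h_{2k}\in\mathrm{Aff}(Z)$ of norm at most 1 all of whose signed sums have norm above $2k-\eta$.

Suppose they exist. Let $S$ be the set of $\sigma\in\{\pm1\}^{2k}$ for which some $z\in Z$ satisfies $\sigma_ih_i(z)>1-\eta$ for all $i$. For each $\sigma$, at least one of $\sigma$ and $-\sigma$ lies in $S$. Hence $|S|\ge2^{2k-1}>\sum_{j<k}\binom{2k}{j}$. By the Sauer–Shelah lemma, $S$ realizes all sign patterns on some set $I$ of $k$ indices. The map $\varphi=(h_i)_{i\in I}$ takes values in $[-1,1]^k$ and satisfies $\max_{z\in Z}u^\top\varphi(z)\ge(1-\eta)\|u\|_1$ for all $u$. This gives (2), a contradiction. □

A Banach lattice satisfies a *lower $q$-estimate* if $(\sum_i\|y_i\|^q)^{1/q}\le C\|\sum_iy_i\|$ for some constant $C$ and all finite disjoint families. Its *upper index* $p\in[1,\infty]$ is the infimum of all such $q$. Krivine's theorem ([17], see [26] for this form) states that an infinite-dimensional Banach lattice with upper index $p$ contains, for all $k$ and $\eta>0$, disjoint vectors $y_1,\dots,y_k$ with

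$$(1-\eta)\|u\|_p\le\Big\|\sum_iu_iy_i\Big\|\le(1+\eta)\|u\|_p\qquad\forall\,u\in\mathbb R^k.$$

**Lemma 3** *Suppose $\mathcal Z$ has unbounded asymmetry and does not project onto cubes. Then there is $p\in(1,\infty]$ such that for all $d\in\mathbb N$ and $\eta\in(0,1)$ there are $Z\in\mathcal Z$ and non-negative $h_1,\dots,h_d\in\mathrm{Aff}(Z)$ with*

$$(1-\eta)\|u\|_p\le\Big\|\sum_iu_ih_i\Big\|\le\|u\|_p\qquad\forall\,u\in\mathbb R^d_+.$$

*Proof* The idea is to build a lattice from non-negative cost functions and to use type to bound its index away from 1.

Take $r,T$ from Lemma 2 and $Z_j\in\mathcal Z$ with $a(Z_j)\ge j\ge 2$. Lemma 1(ii) gives a random non-negative function $H$ on $Z_j$ with $\|H\|=1$ and $\|\mathbb EH\|\le1/j$. Apply (4) to $k\le j$ independent copies of $H$. Some outcome $h^j_{k,1},\dots,h^j_{k,k}$ satisfies

$$\|h^j_{k,1}+\dots+h^j_{k,k}\|\le1+2Tk^{1/r}. \tag{5}$$

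For $k>j$ put $h^j_{k,i}=1$. For finitely supported $u=(u_{k,i})_{1\le i\le k}$ define

$$N_j(u)=\Big\|\sum_{k,i}|u_{k,i}|\,h^j_{k,i}\Big\|.$$

This is a norm which is monotone in $|u|$ and lies between $\|u\|_\infty$ and $\|u\|_1$. By a diagonal argument, a subsequence converges for all rational $u$. The $N_j$ are uniformly Lipschitz, so it converges to a norm $N$, uniformly on bounded subsets of each finite-dimensional subspace.

The completion under $N$ is an infinite-dimensional Banach lattice with the coordinatewise order. By (5) it has no lower $q$-estimate for $q<r$, so its upper index satisfies $p\ge r>1$. Take $y_1,\dots,y_d$ from Krivine's theorem, with an error much smaller than $\eta$. Since they are disjoint, we may replace $y_l$ by $|y_l|$. With an arbitrarily small further error we may assume that they are finitely supported. Put $h_l=\sum_{k,i}(y_l)_{k,i}\,h^j_{k,i}$. For $u\ge0$ we have $\|\sum_lu_lh_l\|=N_j(\sum_lu_ly_l)$. Choosing $j$ large in the subsequence and rescaling proves the lemma. □

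## 3 Approximable Shapes

Together with Lemma 2, the following theorem proves Theorem 1(a). Its running time does not depend on the dimension of $Z$.

**Theorem 2** *Let $U\subset\mathbb R^n_+$ be an affine image of a shape of type $(r,T)$ and asymmetry at most $a$, given by an adversarial oracle, and let $\varepsilon\in(0,1)$. For shortest paths and for matroid bases, a randomized algorithm which knows $r,T,a$ computes a $(1+\varepsilon)$-approximation of Problem (1) in time $n^{O(K)}$ times a polynomial in the input size. Here*

$$K=\big\lceil C_r(aT/\varepsilon)^{r/(r-1)}\big\rceil$$

*and $C_r$ depends only on $r$.*

Put $\eta=\varepsilon/12$ and $\kappa=4a$. Querying the unit vectors with accuracy $1/2$ yields weights $w_e$ with $\|g_e\|\le w_e\le2\|g_e\|$. By Lemma 1(i),

$$f(x)\le w^\top x\le\kappa f(x)\qquad\forall\,x\ge0. \tag{6}$$

We first solve a convex relaxation.

**Lemma 4** *Let $Y\subset\mathbb Z^n_+$ be a non-empty finite set of vectors of polynomial encoding length over which linear functions can be minimized in polynomial time, and let $b>0$. In polynomial time we can either conclude that $f>b$ on $Y$, or find a convex combination $y$ of at most $n+1$ points of $Y$ with $f(y)\le b/(1-2\eta)$.*

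*Proof* Let $\mathcal C$ be the finite set of all $c\ge0$ such that $c^\top y\le f(y)$ for all $y\ge0$ and each $c_e$ is an integer multiple of $\eta w_e/\kappa$. We run the ellipsoid method [14] on the polytope

$$\{y\in\mathrm{conv}\,Y\mid c^\top y\le b\ \ \forall\,c\in\mathcal C\}.$$

Points outside $\mathrm{conv}\,Y$ are separated using the equivalence of optimization and separation. At a point $y\in\mathrm{conv}\,Y$ we call the oracle and round its answer down to some $c\in\mathcal C$. By (6), $c^\top y\ge(1-2\eta)f(y)$. If $c^\top y>b$, we have a cutting plane. Otherwise we stop and decompose $y$ by the algorithmic Carathéodory theorem [14]. If we never stop, the polytope is empty, and hence $f>b$ on $Y$. □

The next lemma rounds this relaxation, after guessing at most $K$ elements of an optimal solution $x^*$.

**Lemma 5** *Let $b>0$ satisfy $b\ge f(x^*)$, and put $W=\kappa b$. Within the time bound of Theorem 2 we can compute a list of random feasible solutions, one of which satisfies*

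$$\mathbb E\max\Big\{f(x)-\frac b{1-2\eta},\,0\Big\}\le C_r'\,TWK^{1/r-1},$$

*where $C_r'$ depends only on $r$.*

*Proof* By (6) we have $w^\top x^*\le W$.

*Shortest paths.* Lay out the edges of the optimal path in order, as consecutive half-open intervals of lengths $w_e$ in $[0,W)$. Mark the edges whose interval contains a multiple of $W/K$. At most $K$ edges are marked. They leave at most $K+1$ segments, each of weight at most $W/K$. We enumerate all sequences of at most $K$ oriented edges and consider the correct one.

Define $\hat w_e=\lfloor w_enK/W\rfloor+1$. Let $Y_j$ be the set of edge multiplicity vectors of the walks which connect the ends of segment $j$ and have $\hat w$-length at most $2n$. The optimal segment belongs to $Y_j$, and every vector in $Y_j$ has $w$-weight at most $2W/K$. Since $\hat w_e\ge1$, arbitrary linear functions can be minimized over $Y_j$ by dynamic programming over the $\hat w$-length.

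We give each segment its own copy of the edge set and apply Lemma 4 to the product of the sets $Y_j$, with the marked edges fixed. This yields convex combinations $y_j\in\mathrm{conv}\,Y_j$ whose sum, together with the marked edges, has objective value at most $b/(1-2\eta)$. Sample $x_j\in Y_j$ with mean $y_j$, independently for all $j$. By (4),

$$\mathbb E\Big\|\sum_jG(x_j-y_j)\Big\|\le2T\,\frac{2W}K\,(K+1)^{1/r}\le 8TWK^{1/r-1}.$$

The sampled walks and the marked edges contain an $s$-$t$ path. As all costs are non-negative, passing to this path does not increase $f$. The claim follows from (3).

*Matroid bases.* Call $e$ heavy if $w_e>W/K$. We guess the at most $K$ heavy elements of $x^*$. Let $Y$ consist of the bases with exactly these heavy elements. Lemma 4 gives a point $y$ with $f(y)\le b/(1-2\eta)$, and $w^\top y\le2W$ by (6).

Let $2^J$ be the least power of two which is at least $n(n+1)$. Round the convex coefficients up or down to multiples of $2^{-J}$, keeping their sum equal to 1. We obtain the mean $y^J$ of $2^J$ bases in $Y$. It agrees with $y$ on the heavy elements and differs by at most $1/n$ elsewhere. Thus $\|G(y^J-y)\|\le W/K$ and $w^\top y^J\le3W$.

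Two bases $B,B'$ are merged as in [9]. While $B\ne B'$, choose $e\in B\setminus B'$ and $e'\in B'\setminus B$ such that $B-e+e'$ and $B'-e'+e$ are bases, and perform one of these two exchanges, each with probability $1/2$. Let $\xi$ be the incidence vector of the result minus the midpoint of the two initial bases. Each step moves the midpoint by $\pm\frac12(\mathbf 1_e-\mathbf 1_{e'})$ and removes $e,e'$ from the symmetric difference. In particular $\mathbb E\xi=0$. For every $\lambda\in\mathbb R^n$,

$$\cosh\big((\lambda_e-\lambda_{e'})/2\big)\le\exp\big((\lambda_e^2+\lambda_{e'}^2)/4\big).$$

Induction on $|B\triangle B'|$ therefore gives

$$\mathbb E\exp(\lambda^\top\xi)\le\exp\Big(\frac14\sum_{e\in B\triangle B'}\lambda_e^2\Big). \tag{7}$$

The coordinates of $\xi$ are dependent, so we cannot use (4). We use Talagrand's comparison theorem instead ([27], see [28, Section 8.6]). It states that a random vector $\xi$ with $\mathbb E\exp(\lambda^\top\xi)\le\exp(\|\lambda\|_2^2/2)$ for all $\lambda$ satisfies

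$$\mathbb E\sup_{u\in S}u^\top\xi\le C\,\mathbb E\sup_{u\in S}u^\top\gamma$$

for every bounded set $S$. Here $\gamma$ is a standard Gaussian vector and $C$ is an absolute constant.

For $j=J,\dots,1$ we arrange the current $2^j$ bases, with mean $y^j$, into pairs and merge the pairs independently. Let $D_i$ be the symmetric difference of pair $i$ and $\xi^i$ its error vector. Then $y^{j-1}-y^j=2^{1-j}\sum_i\xi^i$. Condition on the current bases. By (7), the comparison theorem applies to the concatenation of the $\xi^i$ and the set $S=\{\pm(g_e(z))_{i,\,e\in D_i}\mid z\in Z\}$. We obtain

$$\mathbb E\Big\|\sum_iG(\xi^i)\Big\|\le C\,\mathbb E\Big\|\sum_i\sum_{e\in D_i}\gamma_{i,e}\,g_e\Big\|\le CT\Big(\sum_i\sum_{e\in D_i}w_e^r\Big)^{1/r}.$$

For the last step, condition on the values $|\gamma_{i,e}|$, apply the type inequality, and use Jensen's inequality with $\mathbb E|\gamma_{i,e}|^r\le1$.

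No $D_i$ contains a heavy element, so the last double sum is at most $(W/K)^{r-1}2^j\,w^\top y^j$. Moreover $\mathbb E\,w^\top y^j=w^\top y^J\le3W$. Removing the conditioning gives

$$\mathbb E\|G(y^{j-1}-y^j)\|\le6CTWK^{1/r-1}\,2^{-j(1-1/r)}.$$

These bounds form a geometric series. By (3), the final base $y^0$ satisfies the claim. □

*Proof of Theorem 2* Compute $w_0=\min_{x\in X}w^\top x$. If $w_0=0$, the minimizer is optimal. Otherwise $f(x^*)\in[w_0/\kappa,w_0]$ by (6). We apply the procedure of Lemma 5 to all $b$ in a geometric grid of ratio $1+\eta$ covering this interval. One of these values satisfies $f(x^*)\le b\le(1+\eta)f(x^*)$.

Choose $C_r$ such that $C'_rT\kappa K^{1/r-1}\le\eta$. By Markov's inequality, with probability at least $2/3$ some listed solution has value at most $b/(1-2\eta)+3\eta b$. We evaluate all solutions with accuracy $\eta$ and return the best one. Its ratio is at most

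$$\frac{1+\eta}{1-\eta}\Big(\frac1{1-2\eta}+3\eta\Big)\le1+\varepsilon.\qquad□$$

## 4 Hard Shapes

Suppose that the ground set is partitioned into groups. A *selection* contains exactly one element of each group. If the groups are bundles of parallel edges joined in series, the selections are exactly the $s$-$t$ paths and exactly the spanning trees.

The other two problems can model selections as well. For cuts, turn the groups into internally disjoint $s$-$t$ paths. Every selection is then a cut, and every cut contains a selection. For assignments, represent a group by the edges at one node of a separate balanced complete bipartite graph, whose other edges have cost zero. It therefore suffices to prove hardness for selections.

A *label cover* instance consists of a bipartite graph with edge set $F$, alphabets $\Sigma_1,\Sigma_2$ for its two sides, and maps $\pi_{uv}:\Sigma_1\to\Sigma_2$ for $uv\in F$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most $\delta|F|$ can [3,25].

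*Proof of Theorem 1(b) and (c)* We construct a hard objective function $\Phi$ and show that an algorithm cannot tell it from the objective function of a $\mathcal Z$-set.

Each node defines a group whose elements are its labels, so selections are labelings. Define a matrix $M$ with $d=|F||\Sigma_2|$ rows, indexed by pairs $(uv,\beta)$. Row $(uv,\beta)$ has entry $1$ in all columns $(u,\alpha)$ with $\pi_{uv}(\alpha)=\beta$, entry $-1$ in column $(v,\beta)$, and zeros elsewhere. For a selection $x$, the block of $Mx$ belonging to $uv$ vanishes if $uv$ is satisfied. Otherwise it contains one $1$, one $-1$ and zeros. Let $\nu(x)$ be the number of unsatisfied edges.

*Case 1: $\mathcal Z$ projects onto cubes.* Let $(c_0)_e$ be the $\ell_1$-norm of column $e$, which is the degree of its node. Put $\Phi(x)=c_0^\top x+\|Mx\|_1$. A selection has value $2|F|+2\nu(x)$, so the gap is $2-\delta$. For a map $\varphi$ as in (2) with $k=d$, the set $c_0+M^\top\varphi(Z)$ is non-negative and hence a $\mathcal Z$-set. Its objective function lies between $(1-\eta)\Phi$ and $\Phi$ on $\mathbb R^n_+$.

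*Case 2: $\mathcal Z$ has unbounded asymmetry and does not project onto cubes.* Take $p$ from Lemma 3 and $\delta=1/2$. In each row $(uv,\beta)$ of $M$, add $1$ to all columns of the group $v$. The resulting matrix $M^+$ is non-negative, and selections satisfy $M^+x=\mathbf 1+Mx$. Put $\Phi(x)=\|M^+x\|_p$. For $p<\infty$ a selection has

$$\Phi(x)^p=|F||\Sigma_2|+(2^p-2)\,\nu(x).$$

For $p=\infty$ its value is $1$ if $\nu(x)=0$ and $2$ otherwise. Since $p>1$, the gap is a constant larger than 1. For $h=(h_1,\dots,h_d)$ as in Lemma 3, the set $(M^+)^\top h(Z)$ is a $\mathcal Z$-set. Its objective function again lies between $(1-\eta)\Phi$ and $\Phi$.

*Simulation of the oracle.* Suppose an algorithm has a constant ratio smaller than the gap. Let $\tau\ge n$ be a polynomial bound on its running time, so that all queries have accuracy at least $1/\tau$. In both cases $\eta$ can be arbitrarily small. After scaling, there is thus a $\mathcal Z$-set with

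$$\Phi\le f\le\big(1+\tfrac1{2\tau}\big)\Phi\quad\text{on }\mathbb R^n_+. \tag{8}$$

We do not need to construct this set. By (8), an answer for $\Phi$ with half the requested error is a valid answer for $f$.

In Case 1 we answer with $c_0+M^\top\mathrm{sign}(Mx)$. In Case 2 we answer with $(M^+)^\top\zeta$. Here $\zeta\ge0$ is a maximizer of $\zeta^\top M^+x$ over the unit ball of the dual norm, rounded down to sufficient precision.

In Case 2 the number $p$ need not be computable. However, rounding $1/p$ up to a multiple of $1/(8d\tau)$ changes the norm on $\mathbb R^d$ by a factor of at most $d^{1/(8d\tau)}\le1+1/(4\tau)$. So (8) can also be arranged for the rounded exponent. We run the algorithm for $\tau$ steps with each of the polynomially many candidate exponents.

We accept if some run returns a labeling which satisfies more than $\delta|F|$ edges. This never happens for a no-instance. For a sufficiently large yes-instance it happens with probability at least $2/3$, by (8) and the gap. Hence NP ⊆ BPP. □

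The *approximation threshold* is the infimum of the ratios achievable in randomized polynomial time.

**Corollary 1** *Assume* NP ⊄ BPP *and let all shapes in $\mathcal Z$ be centrally symmetric. In the setting of Theorem 1, the approximation threshold for shortest paths and for spanning trees is 2 if $\mathcal Z$ projects onto cubes, and 1 otherwise.*

*Proof* By Lemma 1(i), minimizing $\sum_e\|g_e\|x_e$ gives ratio 2, and the oracle approximates these coefficients arbitrarily well. This use of symmetry is well known; compare [10]. The rest is Theorem 1. □

**Example 1** In each of the following families the dimension $d$ is arbitrary.

- Euclidean balls admit an approximation scheme. So do $\ell_q$-balls for fixed $1<q<\infty$, since the dual norm has type $\min\{2,q/(q-1)\}$.
- The sets $\{z\mid\|z\|_\infty\le1,\ \|z\|_2\le\Omega\}$ admit a scheme for fixed $\Omega\ge1$, since they are within a factor $\Omega$ of a ball.
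- Boxes have threshold 2. So do the budgeted shapes $\{z\mid\|z\|_\infty\le1,\ \|z\|_1\le\Gamma\}$ for each fixed $\Gamma\in\mathbb N$. To obtain a cube, map Γ unit vectors to $\sigma/\Gamma$ for every $\sigma\in\{\pm1\}^k$.
- The one-sided balls $\{z\ge0\mid\|z\|_2\le1\}$ have asymmetry at least $\sqrt d-1$, by Lemma 1(i) applied to the coordinates. They fall under Theorem 1(c), although full balls admit a scheme.

## 5 Budgeted-Ellipsoidal Uncertainty

Let a center $c_0$, orthonormal axes $v_1,\dots,v_n$ and lengths $l_1,\dots,l_n>0$ be given explicitly by rational numbers. Consider the points $c_0+\sum_i\mu_iv_i$ with $\sum_i(\mu_i/l_i)^2\le1$. The discrete set $E^d_\Gamma$ of [18] consists of those with at most Γ non-zero coefficients $\mu_i$, where $1\le\Gamma\le n$. The convex set $E^c_\Gamma$ consists of those with $\sum_i|\mu_i|\le\Gamma$.

Write $\|u\|_{(\Gamma)}$ for the Euclidean norm of the Γ entries of $u$ of largest absolute value. By [18, Lemma 1], the objective function for $E^d_\Gamma$ is

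$$f(x)=c_0^\top x+\big\|(l_iv_i^\top x)_i\big\|_{(\Gamma)}.$$

In this section, running times are stated up to a factor polynomial in the input size.

**Theorem 3** *For shortest paths and matroid bases, a $(1+\varepsilon)$-approximation of Problem (1) can be computed in randomized time $n^{O((1+\log(n/\Gamma))/\varepsilon^2)}$ if $U=E^d_\Gamma\subset\mathbb R^n_+$, and in randomized time $n^{O(\log n/\varepsilon^2)}$ if $U=E^c_\Gamma\subset\mathbb R^n_+$.*

*Proof* We apply Theorem 2 with $a=1$ and $r=2$. The adversarial problem is solved by sorting in the discrete case and is a convex program in the convex case. If $Z=-Z$ has support function $h$, then $z\mapsto\alpha+u^\top z$ has norm $|\alpha|+h(u)$. So it suffices to bound $\mathbb E\,h(\sum_i\sigma_iu_i)$ in terms of $\omega=(\sum_ih(u_i)^2)^{1/2}$.

In the discrete case $h=\|\cdot\|_{(\Gamma)}$. Split $u_i=u_i'+u_i''$, where $u_i'$ keeps the Γ entries of largest absolute value. Then $\|u_i'\|_2=h(u_i)$ and $\|u''_i\|_\infty\le h(u_i)/\sqrt\Gamma$. Since $h\le\|\cdot\|_2$, we have $\mathbb E\,h(\sum_i\sigma_iu_i')\le\omega$.

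For $S=\sum_i\sigma_iu_i''$, Hoeffding's inequality gives $\Pr(S_j^2>t)\le2\exp(-t\Gamma/(2\omega^2))$. With $\theta=2\omega^2\ln(n/\Gamma)/\Gamma$ we obtain

$$\mathbb E\,h(S)^2\le\Gamma\theta+\sum_{j=1}^n\mathbb E\max\{S_j^2-\theta,0\}\le\omega^2\big(2\ln(n/\Gamma)+4\big).$$

Hence we may take $T=2+\sqrt{2\ln(n/\Gamma)+4}$.

In the convex case, the support function of the intersection is

$$h(u)=\min_{u=u'+u''}\ \|(l_ju_j')_j\|_2+\Gamma\|u''\|_\infty.$$

Split each $u_i$ optimally and apply the same estimates, using $\|\cdot\|_\infty=\|\cdot\|_{(1)}$. This gives $T=2+\sqrt{2\ln n+4}$. □

For the lower bound we use the randomized *Gap-ETH* [11,22] in its bounded-occurrence form (see [21]). It provides constants $\delta>0$ and $\Delta$ with the following property. Given a 3-CNF formula with $m$ clauses in which each variable occurs at most $\Delta$ times, no randomized algorithm distinguishes in time $2^{o(m)}$ between

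- *yes-instances*, which are satisfiable, and
- *no-instances*, in which every assignment violates at least $\delta m$ clauses.

The next lemma produces a matrix whose rows cancel completely in the first case. In the second case a $2^{-O(k)}$ fraction of the rows shows almost no cancellation.

**Lemma 6** *For each $\varepsilon\in(0,1/4)$ there is a constant $C\ge1$ with the following property. Let a formula as above, an even number $k$ with $C\le k\le\sqrt m$, and an integer $d\ge2^{Cm/k}$ be given. In randomized time polynomial in $d$, and with probability at least $0.9$, we either detect that the formula is unsatisfiable or construct a matrix $R\in\{\pm1\}^{d\times n_0}$ with $6n_0^2\le d$, whose columns form $k$ non-empty groups, such that:*

*(i) for a yes-instance, some selection $x$ has $Rx=0$;*

*(ii) for a no-instance and every selection $x$, at least $2^{-Ck}d$ entries of $Rx$ are at least $(1-2\varepsilon)k$.*

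*Proof* Let $t=\lceil\varepsilon^{-1}\ln(4/\delta)\rceil$, and let $C$ be sufficiently large in terms of $\varepsilon,\delta,\Delta$. For $i=1,\dots,k$, put each clause into a set $S_i$ independently with probability $t/k$. Let $V_i$ be the set of variables occurring in $S_i$. With probability at least $0.95$ the following hold:

1. $|S_i|\le2tm/k$ for all $i$.
2. For every $I$ with $|I|\ge\varepsilon k$, at most $\delta m/2$ clauses lie outside $\bigcup_{i\in I}S_i$.
3. $\sum_{i<j}|V_i\cap V_j|^2\le C_1m^2/k^2$, where $C_1=900(\Delta t)^4$.

Indeed, by the Chernoff and Hoeffding bounds the first two statements fail with probability at most $ke^{-tm/(3k)}$ and $2^ke^{-\delta^2m/8}$. Both are small, because $m\ge k^2$ and $k\ge C$. For the third, a variable lies in $V_i$ with probability at most $q=\Delta t/k$. These events are independent for two variables without a common clause. There are at most $3m$ variables and at most $9m$ ordered pairs with a common clause. Therefore

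$$\mathbb E|V_i\cap V_j|^2\le9m^2q^4+9mq^2\le18(\Delta t)^4m^2/k^4,$$

and by Markov's inequality the third statement fails with probability at most $0.01$. We abort if the first statement fails, and assume all three from now on.

*Construction.* The columns in group $i$ are the assignments to $V_i$ which satisfy $S_i$. If a group is empty, the formula is unsatisfiable. We have $n_0\le k2^{6tm/k}$, so $6n_0^2\le d$, and there are at most $2^{6tm}$ selections.

The rows are generated independently. To generate one row, repeatedly draw a uniformly random ordered pair $(i,j)$ of distinct groups not drawn before, and a uniformly random function $\chi:\{0,1\}^{V_i\cap V_j}\to\{\pm1\}$. An assignment $\alpha$ receives the entry $\chi(\alpha|_{V_i\cap V_j})$ if it is in group $i$, and $-\chi(\alpha|_{V_i\cap V_j})$ if it is in group $j$. The restrictions of a satisfying assignment cancel in every pair, which proves (i).

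*No-instances.* Fix a selection. Two groups *conflict* if their selected assignments differ on a common variable. Let $|I|\ge\varepsilon k$, and let $D$ be the number of conflicting pairs within $I$. By the third statement and the Cauchy–Schwarz inequality, the members of $I$ disagree on at most $\sqrt{DC_1}\,m/k$ variables. Give all other variables of these groups their common value and complete the assignment arbitrarily. Counting the violated clauses gives

$$\delta m\le\delta m/2+\Delta\sqrt{DC_1}\,m/k.$$

Hence $D\ge\beta k^2$ with $\beta=\delta^2/(4\Delta^2C_1)$.

As long as at least $\varepsilon k$ groups remain, the next pair therefore conflicts with probability at least $\beta$. A conflicting pair contributes $2$ to the row sum with probability $1/4$. So with probability at least $\theta=(\beta/4)^{k/2}$ all these pairs contribute $2$, and then the row sum is at least $(1-2\varepsilon)k$.

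By the Chernoff bound, at least $\theta d/2$ rows have this property, except with probability $e^{-\theta d/8}$. For large $C$ we have $\theta/2\ge2^{-Ck/2}$ and hence $\theta d\ge2^{C\sqrt m/2}$. A union bound over the $2^{6tm}$ selections proves (ii). □

**Theorem 4** *Assume randomized Gap-ETH and fix $\rho<2$. For the shortest path problem and for the spanning tree problem, no randomized algorithm approximates Problem (1) within $\rho$*

*(a) in time $n^{o(\log(n/\Gamma(n)))}$ for all sets $E^d_{\Gamma(n)}\subset\mathbb R^n_+$, where $\Gamma(n)\in\{1,\dots,n\}$ is any non-decreasing function with $\Gamma(n)=o(n)$ which is computable in time polynomial in $n$;*

*(b) in time $n^{o(\log n)}$ for all sets $E^c_\Gamma\subset\mathbb R^n_+$, where $\Gamma\in\mathbb N$ is any fixed number.*

*Proof* (a) The idea is to turn the rows of $R$ into the long axes of an ellipsoid. Fix a rational $\varepsilon\in(0,1/4)$ with $(2-2\varepsilon)/(1+3\varepsilon)>\rho$, and take $C$ from Lemma 6.

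*Parameters.* Let $\Lambda(n)=\log_2(n/\Gamma(n))$, and let $k(n)$ be the largest even number not exceeding $\Lambda(n)/(2C)$. Then $k(n)\to\infty$. Since Γ is non-decreasing, $k(n)\le k(n-1)+2$.

Given a formula with $m$ clauses, choose the least $n\ge2$ with $k(n)\log_2\lfloor n/2\rfloor\ge Cm$. Put $k=k(n)$, $\Gamma=\Gamma(n)$ and $d=\lfloor n/2\rfloor$. By minimality, $k\log_2n=(1+o(1))Cm$. Consequently both $n$ and $n^{o(\Lambda(n))}$ are $2^{o(m)}$. For large $m$ we also have $k\ge C$ and

$$k^2\le\frac{k\log_2n}{2C}\le m,\qquad 2^{-Ck}d\ge\sqrt{\Gamma/n}\,\lfloor n/2\rfloor\ge\Gamma.$$

So Lemma 6 applies, and in case (ii) at least Γ entries of $Rx$ are large.

*Axes.* For every two columns $R_e,R_{e'}$ with $e<e'$, append to $R$ a row with entries $1$ in column $e$, $-R_e^\top R_{e'}$ in column $e'$, and zeros elsewhere. The columns are now orthogonal and have norm at most $\lambda:=n^2$. For each column, append four integer rows supported on this column which raise its norm to exactly $\lambda$. They exist by the four-square theorem and can be found by enumeration.

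Since $6n_0^2\le d$, we can pad with zero rows to a total of $n-n_0$ rows. Dividing by $\lambda$ gives a rational matrix $Q$ with $Q^\top Q=I$. Then

$$V=\begin{pmatrix}0&Q^\top\\ Q&I-QQ^\top\end{pmatrix}$$

is a rational orthogonal $n\times n$ matrix. Its rows are our axes. The $d$ axes which begin with a row of $R/\lambda$ get length $\lambda$, and all others get length $\varepsilon$. For every $x$ supported on the first $n_0$ coordinates,

$$\|Rx\|_{(\Gamma)}\le f(x)-c_0^\top x\le\|Rx\|_{(\Gamma)}+\varepsilon\|x\|_2. \tag{9}$$

*Graph and center.* The first $n_0$ coordinates form $k$ bundles in series. Their center value is a rational number $b\in[\sqrt\Gamma+\varepsilon,(1+2\varepsilon)\sqrt\Gamma]$. By (9) and symmetry, their costs are non-negative in every scenario. The remaining coordinates are additional edges of the first bundle, with center value $\lambda+2kb$. They cost at least $2kb$ in every scenario. Thus $E^d_\Gamma\subset\mathbb R^n_+$.

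For a yes-instance, (9) gives a solution of value at most $kb+\varepsilon\sqrt k\le(1+3\varepsilon)k\sqrt\Gamma$. For a no-instance, every solution has value at least

$$kb+(1-2\varepsilon)k\sqrt\Gamma\ge(2-2\varepsilon)k\sqrt\Gamma.$$

A constant number of runs of the assumed algorithm would distinguish the two cases in time $2^{o(m)}$, contradicting Gap-ETH.

(b) Take the instance of part (a) for budget 1, and multiply the center and all lengths by $\Gamma/\lambda$. The long axes now have length Γ, so $E^d_1\subseteq E^c_\Gamma$. For $x$ as in (9), the constraint $\sum_i|\mu_i|\le\Gamma$ bounds the contribution of the long axes by $(\Gamma/\lambda)\|Rx\|_\infty$. The ellipsoid constraint bounds that of the short axes by $(\Gamma/\lambda)\varepsilon\|x\|_2$. Hence (9) with budget 1 holds for $E^c_\Gamma$, up to the common factor $\Gamma/\lambda$. The rest of the argument is unchanged. □

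## 6 Conclusion

For non-negative costs and oracle access, and unless NP ⊆ BPP, two geometric properties decide whether a family of shapes allows near-optimal robust paths and trees under arbitrary correlations. The resulting picture differs from the axis-parallel one. Boxes and budgeted sets, which are easiest there, have threshold 2, while ellipsoids admit an approximation scheme. Discrete budgeted-ellipsoidal sets interpolate between these cases, with an exponent of order $1+\log(n/\Gamma)$ that is optimal under the assumptions of Theorem 4.

For the assignment and min $s$-$t$ cut problems we have proved only the negative half of the classification. We also leave open a deterministic scheme for general shapes, and the exact thresholds of the hard asymmetric families.

## References

1. Aaronson, S., Impagliazzo, R., Moshkovitz, D.: AM with multiple Merlins. In: Proc. CCC (2014)
2. Aissi, H., Bazgan, C., Vanderpooten, D.: Approximation of min-max and min-max regret versions of some combinatorial optimization problems. European Journal of Operational Research **179** (2007)
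3. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. Journal of the ACM **45** (1998)
4. Azar, Y., Epstein, L., Richter, Y., Woeginger, G.J.: All-norm approximation algorithms. Journal of Algorithms **52** (2004)
5. Barman, S.: Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In: Proc. STOC (2015)
6. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press (2009)
7. Bertsimas, D., Sim, M.: Robust discrete optimization and network flows. Mathematical Programming **98** (2003)
8. Bhattiprolu, V., Lee, E., Naor, A.: A framework for quadratic form maximization over convex sets through nonconvex relaxations. In: Proc. STOC (2021)
9. Chekuri, C., Vondrák, J., Zenklusen, R.: Dependent randomized rounding via exchange properties of combinatorial structures. In: Proc. FOCS (2010)
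10. Conde, E.: On a constant factor approximation for minmax regret problems using a symmetry point scenario. European Journal of Operational Research **219** (2012)
11. Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128 (2016)
12. Elbassioni, K.: Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations. arXiv:1907.06786 (2019)
13. Grandoni, F., Zenklusen, R.: Optimization with more than one budget. arXiv:1002.2147 (2010)
14. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
15. Kasperski, A., Zieliński, P.: On the approximability of minmax (regret) network optimization problems. Information Processing Letters **109** (2009)
16. Kasperski, A., Zieliński, P.: On the approximability of robust spanning tree problems. Theoretical Computer Science **412** (2011)
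17. Krivine, J.L.: Sous-espaces de dimension finie des espaces de Banach réticulés. Annals of Mathematics **104** (1976)
18. Kurtz, J.: Robust combinatorial optimization under budgeted-ellipsoidal uncertainty. EURO Journal on Computational Optimization **6** (2018)
19. Li, S., Xu, C., Zhang, R.: Polylogarithmic approximations for robust s-t path. In: Proc. ICALP (2024)
20. Makarychev, Y., Ovsiankin, M., Tani, E.: Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-group Steiner tree. arXiv:2404.17669 (2024)
21. Manurangsi, P.: Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). In: Proc. SODA (2020)
22. Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. In: Proc. ICALP (2017)
23. Nikolova, E.: Approximation algorithms for reliable stochastic combinatorial optimization. In: Proc. APPROX-RANDOM (2010)
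24. Pisier, G.: Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. Comptes Rendus de l'Académie des Sciences Paris **277** (1973)
25. Raz, R.: A parallel repetition theorem. SIAM Journal on Computing **27** (1998)
26. Schep, A.R.: Krivine's theorem and the indices of a Banach lattice. Acta Applicandae Mathematicae **27** (1992)
27. Talagrand, M.: Regularity of Gaussian processes. Acta Mathematica **159** (1987)
28. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
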